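# The Price of Convexity in Distributed Source Localization: Sharp Worst-Case Rates for Local Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Projection-based localization algorithms minimize a sum of losses that are convex in the planar source position, each built from one sensor's own position and reading. We determine the best accuracy that any such rule can guarantee, in the worst case over layouts of $n$ sensors surrounding the source. Under independent Gaussian noise of fixed variance it is of order $(\log n)^{-1/2}$, so the required number of sensors is exponential in the inverse squared error. Under Laplace, logistic or Student noise, the worst-case error does not tend to zero at all. The lower bounds allow arbitrary convex losses, including hard constraints and losses tuned to $n$ and to the noise. For Gaussian noise, distributed projection onto disks attains the optimal order when the trust parameter is $\sqrt{\log n}$. If the sensors share one auxiliary scalar, a local convex loss attains order $n^{-1/2}$ under any centered noise of finite variance.**

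***Index Terms*—Source localization, wireless sensor networks, distributed algorithms, convex relaxation, minimax lower bounds.**

## I. Introduction

A sensor that measures signal strength or range confines a source to a ring. Since rings are not convex, many localization methods replace each ring by a convex set or a convex penalty. Examples are projection onto disks [2], [3], second order cone relaxation [4], and convex underestimators of the quadratic and Huber losses [5], [6]. The resulting sums can be minimized over switching networks by sensors that exchange only their estimates [7].

Zhang, Lou, Hong and Xie [1] formulated localization as ring intersection, with each sensor knowing only its own ring. They minimized a weighted sum of squared distances to the inner and outer disks. In their simulations the error stopped improving once the network was large, and they closed by asking how localization performance should be balanced against computational complexity. This leads to a question about the whole approach: how accurate can it be with the best possible convex losses?

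Existing results do not answer this question. The analyses in [4]–[6] concern particular relaxations. The estimators in [8]–[10] combine the positions of several sensors or introduce a shared variable, and the two-step estimator of [10] is asymptotically efficient. In linear regression, the best convex loss was identified in [11], and under regularity conditions it loses only a constant factor. The works [12], [13] bound the dimension of exactly consistent convex surrogates through the geometry of level sets. That idea is the closest precursor of our argument. It concerns population losses, however, and gives no rate when the loss may depend on the sample size.

We answer the question for all rules in which a sensor turns its own position and reading into a convex function of the planar source position. Noise is independent and identically distributed, and accuracy is measured in the worst case over layouts that surround the source at bounded distances.

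1. For noise with density proportional to $\exp(-|z/\sigma|^\beta/\beta)$, $\beta\ge1$, the optimal error at a sufficiently high fixed confidence level has order $(\log n)^{-(1-1/\beta)}$. The lower bound needs no smoothness, symmetry or moment condition on the losses. It also rules out uniform consistency whenever the log-density of the noise is Lipschitz.
2. The disk projection algorithm attains this order once its trust parameter grows suitably with $n$. No other convex penalty can improve the order.
3. For losses that depend on position only through the distance to the sensor, the lower bound already holds for one fixed random deployment with a bounded density.
4. One shared auxiliary scalar restores the order $n^{-1/2}$ for centered noise of finite variance. Auxiliary variables private to each sensor do not.

The first item is the main result. The fourth combines the classical lifting of squared ranges (see [8]) with the matching loss of [15], and is included to locate the barrier exactly. The order $(\log n)^{-1/2}$ also occurs in endpoint estimation under Gaussian errors [14]. There it is an information limit, whereas here it comes entirely from the class of estimators.

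Section II formulates the problem, and Section III gives two algorithms and the preliminary lemmas. Section IV states the main results, Section V discusses their scope, and Section VI concludes. The proofs are in the appendices.

## II. Problem Formulation

We write $B(x,r)$ for a closed disk, $P_X$ for the projection onto a closed convex set $X$, and $|E|$ for the Lebesgue measure of $E$ (or its cardinality, if $E$ is finite).

### A. Topology of Sensor Network

At time $k$, sensor $i$ gives weight $a_{ij}(k)\ge0$ to the estimate of sensor $j$. The following standard conditions are used only for the convergence of the algorithms.

*Assumption 1:* The matrices $[a_{ij}(k)]$ are doubly stochastic with positive diagonals, and their positive entries are bounded away from zero uniformly in $k$.

*Assumption 2:* For some $T$, the links with positive weight during any $T$ consecutive steps form a strongly connected graph.

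### B. Sensing Model

The source is at $\rho\in\mathbb R^2$. Sensor $i$ is at $s_i$ and reads

$$y_i=h(r_i)+\epsilon_i,\qquad r_i=\|\rho-s_i\|. \tag{1}$$

The known function $h$ is decreasing and continuously differentiable on $(0,\infty)$, with

$$h_0:=\inf_{0<r\le3}|h'(r)|>0,\qquad h_1:=\max_{1/2\le r\le2}|h'(r)|.$$

The signal strength model of [1] with equal gains is $h(r)=gPr^{-\nu}$. Range measurements correspond, after a change of sign, to $h(r)=-r$.

The $\epsilon_i$ are independent with a common density $e^{-U}$, where $U:\mathbb R\to\mathbb R$ is locally Lipschitz. Fix numbers $u_n$ and $\lambda_n\ge1$ such that

$$\Pr(|\epsilon_i|>u_n)\le n^{-2},\qquad U\text{ is }\lambda_n\text{-Lipschitz on }[-u_n-\lambda_n^{-1},\,u_n+\lambda_n^{-1}]. \tag{2}$$

For $N(0,\sigma^2)$ noise and large $n$, we may take $\lambda_n=3\sqrt{\log n}/\sigma$. For the generalized Gaussian noise

$$U(z)=|z/\sigma|^\beta/\beta+\text{const},\qquad\beta\ge1, \tag{3}$$

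we may take $\lambda_n=O((\log n)^{1-1/\beta})$. For Laplace, logistic and Student noise, $U$ is globally Lipschitz and $\lambda_n$ may be constant.

*Definition 2.1:* Let $\kappa=1/6$. A configuration $(\rho,s_1,\dots,s_n)$ is *regular* if $1/2\le r_i\le2$ for all $i$ and, for every unit vector $e$, at least $\kappa n$ sensors satisfy $\langle e,\rho-s_i\rangle\ge\kappa r_i$.

Thus the source is well inside the convex hull of the sensors, which is the favorable case for projection methods.

### C. Formulation

*Definition 2.2:* A *convex rule* assigns to each position $s$ and reading $y$ a closed proper convex function $\ell(\cdot\,;s,y):\mathbb R^2\to\mathbb R\cup\{+\infty\}$. The assignment is measurable, that is, $\ell$ is a normal integrand [16, Ch. 14]. It may depend on $n$, $h$ and $U$. Its objective and error are

$$L(x)=\sum_{i=1}^n\ell(x;s_i,y_i),\qquad \operatorname{err}=\sup\{\|x-\rho\|:x\in\arg\min L\}.$$

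We set $\operatorname{err}=\infty$ if $L$ has no minimizer of finite value. The rule is *isotropic* if $\ell(x;s,y)=\varphi(\|x-s\|;y)$.

We take the supremum because the minimizer that a projection algorithm reaches depends on its initialization.

*Remark 2.3:* With a common weight for the inner disks, both convex programs of [1] are isotropic rules. The single-source objectives of [3], [5], [6] are of the same kind. A convex program in which each sensor has private auxiliary variables is also covered: minimize those variables out, provided that the resulting functions are closed and proper.

## III. Distributed Algorithms and Preliminaries

### A. Algorithms

Take step-sizes $\gamma_k\in(0,1]$ with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

*Disk algorithm.* For the noise (3), choose the trust parameter $\xi_n=(\tfrac\beta2\log n)^{1/\beta}$. Let $X_i=B(s_i,R_i)$, where

$$R_i=\min\big\{3,\ \inf\{r>0:h(r)\le y_i-\sigma\xi_n\}\big\}.$$

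The loss is $\frac12\operatorname{dist}(x,X_i)^2$, and the update is that of [1, Eq. (8)]:

$$v_i(k)=\sum_ja_{ij}(k)x_j(k),\qquad x_i(k+1)=(1-\gamma_k)v_i(k)+\gamma_kP_{X_i}(v_i(k)). \tag{4}$$

*Lifted algorithm.* For $u=(x,\tau)\in\mathbb R^3$, let $q_i(u)=\tau-2\langle s_i,x\rangle+\|s_i\|^2$. Let $H(q)=h(\sqrt{q'})$, where $q'$ is $q$ clipped to $[1/8,8]$. Since $H$ is bounded and nonincreasing, the loss

$$f_i(u)=\int_0^{q_i(u)}(y_i-H(q))\,dq$$

is convex and Lipschitz for every reading. The update is

$$v_i(k)=\sum_ja_{ij}(k)u_j(k),\qquad u_i(k+1)=v_i(k)-\gamma_k\nabla f_i(v_i(k)). \tag{5}$$

### B. Preliminary Results

*Lemma 3.1 ([7]):* Suppose Assumptions 1 and 2 hold. Let $X$ be closed and convex, and let the convex functions $f_i$ have bounded subgradients on $X$. Suppose $\sum f_i$ attains its minimum on $X$. Then averaging, a local subgradient step of size $\gamma_k$, and projection onto $X$ drive all estimates to a common minimizer on $X$.

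This applies to (5) with $X=\mathbb R^3$ whenever a minimizer exists. For (4), let $X$ be the convex hull of the disks and the initial points. The iterates stay in $X$. Projection onto $X$ does not increase any loss, so the limit is a global minimizer.

The next four lemmas are proved in Appendix A. The first reduces general rules to differentiable ones.

*Lemma 3.2:* Let $\ell^\mu(x)=\min_w\{\ell(w)+\|x-w\|^2/(2\mu)\}$ be the Moreau envelope. If a realization has $\operatorname{err}<\delta$ for $\ell$, then it has $\operatorname{err}<\delta$ for both $\ell^\mu$ and $\ell^\mu+\mu\|\cdot\|^2$ for all small $\mu>0$.

The second says that a sum of nonnegative terms reacts little to a small displacement of the source.

*Lemma 3.3:* Let $m\le n$, and let $r_i,r_i'\in[1/2,2]$ satisfy $h_1\lambda_n|r_i-r_i'|\le\theta\le1$ for $i\le m$. Let $(Y_i,Y_i')$ be independent maximal couplings of readings at distances $r_i$ and $r_i'$. For measurable $w_i:\mathbb R\to[0,\infty)$, put

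$$W=\sum_iw_i(Y_i),\qquad D=\sum_{i:\,Y_i\ne Y_i'}\big(w_i(Y_i)+w_i(Y_i')\big).$$

Then $\Pr(D>\gamma W)\le6\theta/\gamma+2/n$ for $0<\gamma\le1/2$.

The third says that if a sum of convex functions is nearly flat on a disk, then only the affine parts of its terms can cancel.

*Lemma 3.4:* Let $F=\sum_if_i$ with each $f_i$ convex and differentiable on $\mathbb R^2$. Suppose $0<a\le1$ and $\|\nabla F\|\le t/a$ on $B(\zeta,a)$. Then, for $\|x-\zeta\|\le1$,

$$\sum_i\|\nabla f_i(x)-\nabla f_i(\zeta)\|\le C_a\big(t+\|\nabla F(x)\|\big),\qquad C_a=18/a^2.$$

For the fourth, fix $\delta>0$, let $e_1,e_2$ be the coordinate vectors, and define

$$V_F(x)=\frac1\delta\sum_{k=1}^2\big[F(x+3\delta e_k)+F(x-3\delta e_k)-2F(x)\big].$$

This quantity is additive in $F$ and nonnegative for convex $F$.

*Lemma 3.5:* Let $F$ be convex and differentiable on $\mathbb R^2$.

(i) $\|\nabla F(w)-\nabla F(x)\|\le V_F(x)$ for all $w\in B(x,\delta)$.

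(ii) Let $g\in\mathbb R^2$ and $b,b'>0$. In any axis-parallel square of side $N\delta$, the points with $\|\nabla F(x)-g\|\le b$ and $V_F(x)\ge b'$ occupy a fraction at most $(12+144b/b')/N$ of the area.

## IV. Optimal Accuracy of Convex Localization

Let $z_1,\dots,z_5$ be the vertices of a regular pentagon on the unit circle, and let $S=B(0,1/100)$. A *pentagon layout* places five groups of $m=\lfloor n/5\rfloor$ sensors at these sites, with at least four sites receiving a group. The remaining $n-5m$ sensors are at $z_1$. Up to relabeling the sensors, there are 21 such layouts.

For $n\ge24$, each is regular for every $\rho\in S$. Indeed, $m\ge n/6$, and every direction from $\rho$ is within $73^\circ$ of a site that holds a group.

*Theorem 4.1:* Consider the model (1)–(2). There are constants $c>0$ and $n_0$ depending only on $h$, and $\alpha>0$ depending only on $h$ and $U$, with the following property. Let $n\ge n_0$, let $\rho$ be uniform on $S$, and independently choose a pentagon layout uniformly. Then every convex rule satisfies

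$$\Pr(\operatorname{err}\ge c/\lambda_n)\ge\alpha.$$

*Proof:* See Appendix B. ■

The reason is as follows. A sensor cannot distinguish sources on a circle around it. If a group of sensors exerts little force at three points of that circle, convexity makes its loss nearly flat on a disk inside the circle. By Lemmas 3.4 and 3.3, any large force from this group changes by a relative amount of order $\lambda_n\delta$ when the source moves by $\delta$. Doubling the group changes that force by a relative amount of order one. Hence a rule that is insensitive to the layout cannot follow the source at scales much smaller than $1/\lambda_n$.

*Theorem 4.2:* For the noise (3) and all large $n$, the disk rule satisfies, on every regular configuration,

$$\Pr\Big(\operatorname{err}\ge\frac{5\sigma}{\kappa^{3/2}h_0\,\xi_n^{\beta-1}}\Big)\le Cn^{-1/3},$$

where $C$ is an absolute constant. Under Assumptions 1 and 2, the common limit of (4) obeys the same bound.

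*Proof:* See Appendix C. ■

For $0<\alpha'<1$, let $\Delta_n(\alpha')$ be the infimum of all $\delta$ for which some convex rule has $\Pr(\operatorname{err}\ge\delta)\le\alpha'$ on every regular configuration. The two theorems give the following result.

*Corollary 4.3:* Fix $h$, $U$ and $0<\alpha'<\alpha$. For the noise (3),

$$\Delta_n(\alpha')=\Theta\big((\log n)^{-(1-1/\beta)}\big).$$

If $U$ is globally Lipschitz, then $\liminf_n\Delta_n(\alpha')>0$.

For isotropic rules, neither co-located sensors nor uncertainty about the deployment density is needed.

*Theorem 4.4:* Consider the model (1)–(2). Place the sensors independently, with polar radius uniform on $[3/4,5/4]$ and an independent polar angle of density $(1+\frac12\cos\phi)/(2\pi)$. There is $c>0$, depending only on $h$, such that the following holds for $n\ge400$, $\delta=c/\lambda_n$ and $\rho=-10\delta e_1$. Every isotropic convex rule satisfies $\Pr(\operatorname{err}\ge\delta)\ge1/20$.

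*Proof:* See Appendix D. ■

*Theorem 4.5:* Suppose the noise has mean zero and variance $\sigma^2<\infty$. Let $0<\alpha'<1$, and suppose

$$b:=\frac{50\sigma}{h_0\kappa^3\sqrt{\alpha'n}}\le\frac1{33}.$$

Under Assumptions 1 and 2, on every regular configuration, with probability at least $1-\alpha'$ the iterates of (5) converge to a common point $(\hat x,\hat\tau)$ with $\|\hat x-\rho\|<b$.

*Proof:* See Appendix E. ■

Under fixed Gaussian noise, a guarantee of small error $\delta$ at confidence above $1-\alpha$ therefore takes $\exp(\Theta(\delta^{-2}))$ sensors with two shared variables. With three shared variables it takes $O(\delta^{-2})$.

## V. Discussion

### A. Consequences

Theorem 4.1 is an average over sources and layouts. It therefore also holds for rules that use a shared random seed independent of the configuration and the noise. It holds for minimizers of $\max_i\ell(x;s_i,y_i)$ too. If that objective has $\operatorname{err}<\delta$, then so does the convex rule $e^{k\ell}$ for all large $k$, and Fatou's lemma applies.

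A loss that does not change with $n$ can do worse than the optimal rate. Take a differentiable isotropic rule with integrable values, the deployment of Theorem 4.4, and $\rho=0$. The expected loss has gradient $-\frac14\mathbb E[\varphi'(r_i;y_i)]e_1$ at the source. If this is nonzero, the law of large numbers, which is locally uniform for convex functions, keeps the minimizers a fixed distance from $\rho$. This is consistent with the error floor reported in [1].

### B. Scope

The lower bounds concern minimizers of a single objective whose terms use only local information. They do not cover losses that use the positions of other sensors, or procedures that rebuild the losses around an earlier estimate, as in [10].

For arbitrary rules, the hard layouts have co-located sensors. We have not determined the optimal rate of nonisotropic rules when only deployments with bounded densities are allowed. The constants in Theorem 4.1 are very small and have not been optimized. All results here are analytical, and no simulations are reported.

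## VI. Conclusion

We determined the optimal worst-case order of accuracy of local convex losses in the plane, for regular configurations and generalized Gaussian noise. In the Gaussian case it is $(\log n)^{-1/2}$, and disk projection with a growing trust parameter attains it. One more shared scalar gives order $n^{-1/2}$. It remains open how many shared variables a single local convex objective needs to attain the Cramér–Rao bound, and how that number grows with the number of sources.

## Appendix A
## Proofs of Lemmas 3.2–3.5

*Proof of Lemma 3.2:* The envelopes are finite, convex, continuously differentiable and measurable in $(s,y)$, and they increase to $\ell$ as $\mu\downarrow0$ [16]. Let $\hat x$ minimize $L$. By lower semicontinuity, $L>L(\hat x)+d$ on $\partial B(\rho,\delta)$ for some $d>0$.

By monotonicity and compactness, the sum $L^\mu$ of the envelopes also exceeds $L(\hat x)+d$ on this circle for small $\mu$. On the other hand,

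$$L^\mu(\hat x)+n\mu\|\hat x\|^2<L(\hat x)+d$$

for small $\mu$. Thus both modified objectives are smaller at $\hat x$ than anywhere on the circle. By convexity, their minimizers form nonempty compact sets inside it. ■

*Proof of Lemma 3.3:* If $|y-h(r_i)|\le u_n$, then by (2) the density of $Y_i'$ at $y$ is at least $e^{-\theta}$ times that of $Y_i$. Hence $\Pr(Y_i\ne Y_i'\mid Y_i=y)\le\theta$. All $m$ readings are in this range except with probability $1/n$.

Conditioning on $(Y_i)$ and using Markov's inequality, we obtain

$$\sum_{i:\,Y_i\ne Y_i'}w_i(Y_i)\le\gamma W/3$$

except with probability $3\theta/\gamma+1/n$. The symmetric statement holds with $W'=\sum_iw_i(Y_i')\le W+D$. Together they give $D\le\gamma(2W+D)/3$, and so $D\le\gamma W$. ■

*Proof of Lemma 3.4:* Let $\tilde f_i\ge0$ be $f_i$ minus its tangent plane at $\zeta$, and put $g_i=\nabla\tilde f_i(x)$. Let $w_1,\dots,w_4$ be the points $\zeta\pm ae_1$, $\zeta\pm ae_2$. Convexity gives

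$$\langle g_i,w_k-\zeta\rangle\le\tilde f_i(w_k)+\langle g_i,x-\zeta\rangle.$$

For some $k$ the left side is at least $a\|g_i\|/2$. Summing over $i$, with $\tilde F=\sum\tilde f_i$, we get

$$\frac a2\sum_i\|g_i\|\le\sum_{k=1}^4\tilde F(w_k)+\langle\nabla\tilde F(x),x-\zeta\rangle\le8t+\|\nabla F(x)\|+\frac ta.$$

This implies the claim. ■

*Proof of Lemma 3.5:* (i) Subtract the tangent plane at $x$. The resulting function $\tilde F$ is nonnegative and is at most $\delta V_F(x)$ at the four points $x\pm3\delta e_k$. The convex hull of these points contains $B(x,2\delta)$. For $w\in B(x,\delta)$, a step of length $\delta$ along the gradient gives $\delta\|\nabla\tilde F(w)\|\le\delta V_F(x)$.

(ii) At each point in question, one of the two terms of $V_F$ is at least $b'/2$. Suppose it is the first. On the horizontal line through the point, $f=\partial_1F-\langle g,e_1\rangle$ is nondecreasing, and at the abscissa $v$ of the point,

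$$|f(v)|\le b,\qquad f(v+3\delta)-f(v-3\delta)\ge b'/6.$$

Discard the points of the interval $\{|f|\le b\}$ that lie within $3\delta$ of its ends. At the remaining points we may replace $f$ by its clipping $\bar f$ to $[-b,b]$. Since

$$\int[\bar f(v+3\delta)-\bar f(v-3\delta)]\,dv\le12\delta b,$$

the total length on this line is at most $\delta(6+72b/b')$. Integrate over the lines and add the same bound for the vertical direction. ■

## Appendix B
## Proof of Theorem 4.1

Put $\delta=c/\lambda_n\le c$, and suppose some rule has $\Pr(\operatorname{err}\ge\delta)<\alpha$. The constants $c$, $\alpha$ and $n_0$ are fixed below. Set

$$p=1/2000,\qquad\eta=10^{-7},\qquad\omega=\eta^3.$$

**Step 1: Reductions.** By Lemma 3.2 and Fatou's lemma, we may assume that all losses are finite, continuously differentiable and strictly convex.

The $n-5m\le4$ remaining readings have a joint density at least $c_1>0$ on the unit cube, uniformly in $\rho\in S$. Here $c_1\le1$ depends only on $h$ and $U$. We can therefore freeze these readings at values for which the failure probability, averaged over the original prior and the other readings, is less than $\alpha/c_1$. Distribute their losses equally among the other $5m$ sensors. This gives a strictly convex rule for the five groups alone.

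Call $\rho\in S$ *accurate* if each of the 21 layouts has $\Pr(\operatorname{err}\ge\delta)\le p/2$ at $\rho$. By Markov's inequality, we can fix $\alpha$ so small that

$$|\{\rho\in S:\rho\text{ is not accurate}\}|\le\omega/4. \tag{6}$$

A *block* at site $j$ is the sum $F$ of the losses of $m$ sensors at $z_j$. Its law $\mathbb P_{j,r}$ depends on the source only through $r=\|\rho-z_j\|$. For $t\ge0$, define

$$E_t=\Big\{\rho\in S:\ \mathbb P_{j,\|\rho-z_j\|}\big(\min_{B(\rho,\delta)}\|\nabla F\|\le t\big)\ge1-p\ \text{ for all }j\Big\}.$$

These sets increase to $S$ as $t\to\infty$. We shall prove that, for every $t>0$,

$$|S\setminus E_t|\le\omega\quad\Longrightarrow\quad|S\setminus E_{t/2}|\le\omega. \tag{7}$$

Fix $t$ satisfying the left side.

**Step 2: Most points have four anchored sites.** Call a radius $r\in[0.99,1.01]$ *anchored* for site $j$ if the circle of radius $r$ about $z_j$ meets $E_t$ in length at least $\eta$.

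A point of this circle at angle $\phi$ from the direction of the origin has squared norm at most $(1-r)^2+r\phi^2$. So the circle meets $S$ in length at least

$$2\sqrt{r\,(10^{-4}-(1-r)^2)}.$$

This is at least $2\eta$, except on a set of radii of measure at most $204\eta^2$. Every other unanchored circle meets $S\setminus E_t$ in length at least $\eta$. By polar coordinates, those radii have measure at most $\omega/\eta=\eta^2$. Thus the unanchored radii of each site have measure at most $205\eta^2$.

For $j\ne k$, the map $x\mapsto(\|x-z_j\|,\|x-z_k\|)$ is injective on $S$, because $S$ lies on one side of the line $z_jz_k$. Its Jacobian is the sine of the angle between the two sites as seen from $x$, and has absolute value at least $1/2$. There are ten pairs of sites, so

$$|\{x\in S:\text{two or more sites are unanchored at }x\}|\le20(205\eta^2)^2\le\omega/4. \tag{8}$$

**Step 3: An anchored block is nearly flat on a disk.** An anchored circle contains three points $\rho_1,\rho_2,\rho_3\in E_t$ at mutual distances at least $\eta/6$. To see this, divide its intersection with $E_t$ into five consecutive parts of equal length and use the first, third and fifth.

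The triangle has area at least $(\eta/6)^3/8$ and perimeter at most one. Its inradius is therefore at least $4a$, for a fixed $a\in(0,\eta/20]$ depending only on $\eta$. Fix a finite $a$-net $\Lambda\subset S$ of $S$. Then the triangle contains $B(\zeta,3a)$ for some $\zeta\in\Lambda$.

The three sources give the block the same law $\mathbb P_{j,r}$. With probability at least $1-3p$, there are points $x_k\in B(\rho_k,\delta)$ with $\|\nabla F(x_k)\|\le t$ for $k=1,2,3$. We will take $\delta\le a$. For $w\in B(\zeta,a)$, monotonicity of the gradient then gives

$$a\|\nabla F(w)\|\le\max_k\langle\nabla F(w),x_k-w\rangle\le\max_k\langle\nabla F(x_k),x_k-w\rangle\le t.$$

Say that $F$ is *pinned at* $\zeta$ if $\|\nabla F\|\le t/a$ on $B(\zeta,a)$. We have shown that each $x\in S$ outside the set in (8) has a *label* $(J,(\zeta_j)_{j\in J})$, consisting of four sites and four points of $\Lambda$, such that

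$$\mathbb P_{j,\|x-z_j\|}(F\text{ is pinned at }\zeta_j)\ge1-3p,\qquad j\in J. \tag{9}$$

Choose one label for each such $x$. There are $K=5|\Lambda|^4$ possible labels.

We now fix the remaining constants. Put

$$M=\frac{64K}\omega,\qquad\gamma=\frac1{40MC_a},\qquad\Gamma=\frac{80M}a+1,\qquad\Gamma'=C_a(1+\Gamma).$$

Choose $N\ge2M$, $\theta\in(0,1]$ and $n_0\ge24$ such that

$$250|\Lambda|\Big[\frac{12+57600\Gamma'}N+24\theta+\frac4{n_0}\Big]\le\frac\omega4,\qquad72\Big(\frac{6\theta}\gamma+\frac2{n_0}\Big)\le\frac1{10}. \tag{10}$$

Finally, let $c=\min\{a,\ 1/(100N),\ \theta/(h_1N)\}$. None of these constants depends on $t$ or on the rule. Lemma 3.3 applies to any two sources considered below that are within $N\delta$ of each other.

**Step 4: Most points are surrounded by accurate points with the same label.** Partition the plane into squares of side $M\delta$. Those meeting $S$ have total area less than one. A *class* $X$ is the set of accurate points in one square that carry one given label.

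The perimeter of $\operatorname{conv}X$ is at most $4M\delta$. So the part of $\operatorname{conv}X$ within $4\delta$ of its boundary has area at most $16M\delta^2$. Over all classes, these parts have total area at most

$$16K/M=\omega/4. \tag{11}$$

Every other $x\in X$ satisfies $B(x,4\delta)\subset\operatorname{conv}X$. Inscribe an equilateral triangle in this disk and apply Carathéodory's theorem to its vertices. We obtain $\rho^1,\dots,\rho^9\in X$ such that

$$\max_k\langle g,\rho^k-x\rangle\ge2\delta\|g\|\qquad\text{for every }g\in\mathbb R^2. \tag{12}$$

**Step 5: A bounded gradient rarely varies at scale $\delta$.** For a block $F=\sum_if_i$ and $\zeta\in\Lambda$, write

$$W_F(x,\zeta)=\sum_i\|\nabla f_i(x)-\nabla f_i(\zeta)\|,$$

$$\psi_{j,\zeta}(x)=\mathbb P_{j,\|x-z_j\|}\big(W_F(x,\zeta)\le\Gamma't,\ \ V_F(x)>t/100\big).$$

Partition the plane into axis-parallel squares of side $N\delta$. Those meeting $S$ again have total area less than one. For $x$ in one of them, couple $F$ with a block $F'$ whose source is the center of the square.

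Both $W_F$ and $V_F$ are sums of nonnegative functions of the readings. Applying Lemma 3.3 to each, with $1/2$ in place of $\gamma$, gives

$$\psi_{j,\zeta}(x)\le\Pr\big(\|\nabla F'(x)-\nabla F'(\zeta)\|\le2\Gamma't,\ \ V_{F'}(x)\ge t/200\big)+24\theta+4/n.$$

The law of $F'$ is the same for all $x$ in the square. Integrate over $x$ and apply Lemma 3.5(ii) to each realization of $F'$. It follows that $\int_S\psi_{j,\zeta}$ is at most the bracket in (10). By Markov's inequality and a union bound over the $5|\Lambda|$ pairs $(j,\zeta)$,

$$|\{x\in S:\psi_{j,\zeta}(x)>1/50\text{ for some }j,\zeta\}|\le\omega/4. \tag{13}$$

**Step 6: Accuracy forces bounded gradients.** Fix $x\in S$ outside the four exceptional sets in (6), (8), (11) and (13). Their total measure is at most $\omega$, so (7) will follow once we show $x\in E_{t/2}$.

Let $(J,(\zeta_j))$ be the label of $x$, and take $\rho^1,\dots,\rho^9$ as in (12). Generate eight independent blocks $F_b$ with source $x$, two at each site of $J$. For each $k$, generate blocks $F_b^k$ with source $\rho^k$ by coupling their readings to those of $F_b$ as in Lemma 3.3. Write $\zeta_b$ for the labeled point of the site of $b$.

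Call a set $I$ of five of the eight indices *admissible* if it uses all four sites. There are 32 admissible sets, and each gives a pentagon layout. Consider the following events.

- (a) All 80 blocks are pinned at their points $\zeta_b$. By (9), this fails with probability at most $240p=0.12$.
- (b) For each of the ten sources and each admissible set, the sum of the blocks has its minimizer within $\delta$ of the source. This fails with probability at most $160p=0.08$.
- (c) All 72 couplings satisfy $D\le\gamma W$ in Lemma 3.3, with $W=W_{F_b}(x,\zeta_b)$. By (10), this fails with probability at most $0.1$.
- (d) No $b$ has both $W_{F_b}(x,\zeta_b)\le\Gamma't$ and $V_{F_b}(x)>t/100$. This fails with probability at most $8/50$.

All four hold with probability more than $1/2$. We work on their intersection.

Put $g_b=\nabla F_b(x)$, $g_I=\sum_{b\in I}g_b$ and $G=\max_b\|g_b\|$. For any $b\ne b'$, there are two admissible sets that differ only by exchanging $b$ and $b'$. Hence $\|g_b-g_{b'}\|\le2\max_I\|g_I\|$. For $b\in I$ we have $5g_b=g_I+\sum_{b'\in I}(g_b-g_{b'})$, and so

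$$G\le2\max_I\|g_I\|. \tag{14}$$

By (a) and Lemma 3.4,

$$W_{F_b}(x,\zeta_b)\le C_a(t+G). \tag{15}$$

Split the gradient of each loss at $x$ into its value at $\zeta_b$ and the remainder. In $\nabla F_b^k(x)-\nabla F_b(x)$, the remainders of the unchanged readings cancel. Thus (a), (c) and (15) give

$$\|\nabla F_b^k(x)-g_b\|\le2t/a+\gamma C_a(t+G). \tag{16}$$

Fix an admissible $I$, and use (12) to choose $k$ with $\langle g_I,\rho^k-x\rangle\ge2\delta\|g_I\|$. Let $\hat x$ minimize $\sum_{b\in I}F_b^k$, and let $g_I^k$ be the gradient of this sum at $x$. Convexity gives $\langle g_I^k,\hat x-x\rangle\le0$. By (b), $\|\hat x-\rho^k\|\le\delta$, and hence $\|\hat x-x\|\le2M\delta$. Therefore

$$\delta\|g_I\|\le\langle g_I,\hat x-x\rangle\le\langle g_I-g_I^k,\hat x-x\rangle\le2M\delta\,\|g_I-g_I^k\|.$$

Combining this with (14) and (16), we obtain

$$G\le20M\big[2t/a+\gamma C_a(t+G)\big]=\frac{40Mt}a+\frac{t+G}2.$$

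Thus $G\le\Gamma t$.

**Step 7: Bounded gradients are in fact small.** By (15), we now have $W_{F_b}(x,\zeta_b)\le\Gamma't$. Event (d) and Lemma 3.5(i) show that every $\nabla F_b$ stays within $t/100$ of $g_b$ on $B(x,\delta)$.

By (b), each admissible sum has zero gradient somewhere in this disk. So $\|g_I\|\le t/20$, and (14) gives $G\le t/10$. Consequently $\|\nabla F_b\|\le0.11t$ throughout the disk.

Let $F_*$ be the sum of one fixed block from each site of $J$. We have proved

$$\Pr\big(\|\nabla F_*\|\le t/2\text{ on }B(x,\delta)\big)\ge1/2. \tag{17}$$

Now let $F$ be an independent block with source $x$ at any of the five sites. Then $F_*+F$ is the objective of a pentagon layout. If the event in (17) occurs and $\min_{B(x,\delta)}\|\nabla F\|>t/2$, this objective has no minimizer in $B(x,\delta)$. Since $x$ is accurate, independence gives

$$\tfrac12\Pr\big(\min_{B(x,\delta)}\|\nabla F\|>t/2\big)\le p/2.$$

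Hence $x\in E_{t/2}$, and (7) is proved.

**Step 8: Contradiction.** Start from a large $t$ and iterate (7). Since $E_0=\bigcap_{t>0}E_t$, we get $|S\setminus E_0|\le\omega$.

By the estimate of Step 2, some circle about $z_1$ meets $E_0$ in length at least $\eta$. It contains two points of $E_0$ at distance at least $\eta/6>2\delta$. They give a block at $z_1$ the same law. With probability at least $1-2p$, this block has a critical point within $\delta$ of each of them. A strictly convex function cannot have two critical points. ■

## Appendix C
## Proof of Theorem 4.2

Put $\pi_n=\Pr(\epsilon_i>\sigma\xi_n)$ and $\mu=\xi_n^{\beta-1}/\sigma$. Integrating the density over $[\sigma\xi_n,\sigma\xi_n+\sigma]$ gives $\pi_n\ge n^{-1/2-o(1)}$. Hence $n\pi_n\ge n^{1/3}$ for large $n$.

Convexity of $U$ gives $\Pr(\epsilon_i>\sigma\xi_n+z)\le\pi_ne^{-\mu z}$ for $z\ge0$. So $Z_i=(\epsilon_i-\sigma\xi_n)_+$ satisfies

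$$\mathbb EZ_i^2\le2\pi_n/\mu^2,\qquad\mathbb EZ_i^4\le24\pi_n/\mu^4.$$

Since $\operatorname{dist}(\rho,X_i)\le Z_i/h_0$, Chebyshev's inequality yields

$$2L(\rho)\le\frac{3n\pi_n}{h_0^2\mu^2} \tag{18}$$

except with probability $24/(n\pi_n)$.

Fix a finite $\kappa/2$-net of unit vectors. For each $e'$ in the net, at least $\kappa n$ sensors satisfy $\langle e',\rho-s_i\rangle\ge\kappa r_i$. Except with probability $4/(\kappa n\pi_n)$, at least $\kappa n\pi_n/2$ of them have $\epsilon_i>\sigma\xi_n$, and hence $R_i\le r_i$.

Suppose all these events hold. Let $x=\rho+\delta e$ with $\|e\|=1$, and choose $e'$ in the net within $\kappa/2$ of $e$. The sensors just counted have $\|x-s_i\|\ge r_i+\kappa\delta/2$, so

$$2L(x)\ge\kappa^3\delta^2n\pi_n/8.$$

For $\delta=5/(\kappa^{3/2}h_0\mu)$, this exceeds the bound (18). By convexity, $\operatorname{err}<\delta$. Lemma 3.1 gives the statement about (4). ■

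## Appendix D
## Proof of Theorem 4.4

Take $c=\min\{1/40,\ 1/(120000h_1)\}$. Moreau envelopes preserve isotropy, so by Lemma 3.2 and Fatou's lemma we may assume that the rule is differentiable. A radial convex function is nondecreasing in the radius. Hence $w_i(y)=\varphi'(\|s_i\|;y)\ge0$.

First generate readings $Y_i$ with the source at the origin. The gradient of the objective at the origin is

$$g=-\sum_iw_i(Y_i)(\cos\phi_i,\sin\phi_i),$$

and the weights are independent of the angles. Let $W=\sum_iw_i(Y_i)$.

The variables $\cos\phi_i-1/4$ have mean zero, variance $7/16$ and absolute value at most $5/4$. Conditionally on the weights, $Z=\sum_iw_i(Y_i)(\cos\phi_i-1/4)$ therefore satisfies $\mathbb EZ^4\le4(\mathbb EZ^2)^2$. Hölder's inequality gives

$$\mathbb EZ_+=\tfrac12\mathbb E|Z|\ge\tfrac14(\mathbb EZ^2)^{1/2}.$$

By the Cauchy–Schwarz inequality, $\Pr(Z\ge0)\ge1/16$. This also holds when all weights vanish.

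Conditionally on the positions, couple these readings with readings from $\rho=-10\delta e_1$. Let $L'$ be the new objective and $g'=\nabla L'(0)$. By Lemma 3.3, $\|g'-g\|\le W/10$ except with probability $600h_1c+2/n\le1/100$.

With probability at least $1/20$, both this bound and $Z\ge0$ hold. Then, for every $x\in B(\rho,\delta)$,

$$L'(x)-L'(0)\ge\langle g',x\rangle\ge10\delta\Big(\frac W4-\frac W{10}\Big)-\frac{11}{10}\delta W\ge0.$$

If $B(\rho,\delta)$ contains a minimizer, the origin is therefore also a minimizer. In either case $\operatorname{err}\ge\delta$. ■

## Appendix E
## Proof of Theorem 4.5

Let $u^*=(\rho,\|\rho\|^2)$, and use the affine coordinates $v=(w,d)$ given by

$$w=x-\rho,\qquad d=\tau-\|\rho\|^2-2\langle\rho,w\rangle.$$

Then $q_i(u)=r_i^2+\langle A_i,v\rangle$, where $A_i=(2(\rho-s_i),1)$ and $\|A_i\|\le\sqrt{17}$.

Apply regularity in the direction of $w$ if $d\ge0$, and of $-w$ otherwise. At least $\kappa n$ sensors satisfy $|\langle A_i,v\rangle|\ge\kappa\|w\|+|d|\ge\kappa\|v\|$. This is also clear when $w=0$. Hence

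$$\sum_i\langle A_i,v\rangle^2\ge\kappa^3n\|v\|^2.$$

For $\|v\|\le1/33$, every $q_i(u)$ lies in $[1/8,8]$, where $-H'\ge h_0/6$. With $Z=\sum_i\epsilon_iA_i$, it follows that

$$\sum_i\big(f_i(u)-f_i(u^*)\big)\ge-\|Z\|\,\|v\|+\frac{h_0\kappa^3n}{12}\|v\|^2.$$

With probability at least $1-\alpha'$, we have $\|Z\|\le\sigma\sqrt{17n/\alpha'}$. Since $12\sqrt{17}<50$, the right side is then positive on the sphere $\|v\|=b$. By convexity, minimizers exist and all satisfy $\|v\|<b$. Lemma 3.1 completes the proof. ■

## References

[1] Y. Zhang, Y. Lou, Y. Hong, and L. Xie, "Distributed projection-based algorithms for source localization in wireless sensor networks," *IEEE Trans. Wireless Commun.*, vol. 14, no. 6, 2015.

[2] D. Blatt and A. O. Hero, "Energy-based sensor network source localization via projection onto convex sets," *IEEE Trans. Signal Process.*, vol. 54, no. 9, pp. 3614–3619, 2006.

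[3] W. Meng, W. Xiao, L. Xie, and A. Pandharipande, "Diffusion based projection method for distributed source localization in wireless sensor networks," in *Proc. IEEE Comput. Commun. Workshops*, 2011, pp. 537–542.

[4] P. Tseng, "Second-order cone programming relaxation of sensor network localization," *SIAM J. Optim.*, vol. 18, no. 1, pp. 156–185, 2007.

[5] C. Soares, J. Xavier, and J. Gomes, "Simple and fast convex relaxation method for cooperative localization in sensor networks using range measurements," *IEEE Trans. Signal Process.*, vol. 63, no. 17, 2015.

[6] C. Soares and J. Gomes, "STRONG: Synchronous and asynchronous robust network localization, under non-Gaussian noise," arXiv:2110.00594, 2021.

[7] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, no. 4, pp. 922–938, 2010.

[8] A. Beck, P. Stoica, and J. Li, "Exact and approximate solutions of source localization problems," *IEEE Trans. Signal Process.*, vol. 56, no. 5, 2008.

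[9] B. Fidan and F. Kiraz, "On convexification of range measurement based sensor and source localization problems," arXiv:1310.7042, 2013.

[10] G. Zeng, B. Mu, J. Chen, Z. Shi, and J. Wu, "Global and asymptotically efficient localization from range measurements," arXiv:2203.16951, 2022.

[11] O. Y. Feng, Y.-C. Kao, M. Xu, and R. J. Samworth, "Optimal convex M-estimation via score matching," arXiv:2403.16688, 2024.

[12] H. G. Ramaswamy and S. Agarwal, "Convex calibration dimension for multiclass loss matrices," *J. Mach. Learn. Res.*, vol. 17, 2016.

[13] J. Finocchiaro, R. Frongillo, and B. Waggoner, "Unifying lower bounds on prediction dimension of convex surrogates," in *Adv. Neural Inf. Process. Syst.*, vol. 34, 2021.

[14] A. Goldenshluger and A. Tsybakov, "Estimating the endpoint of a distribution in the presence of additive observation errors," *Statist. Probab. Lett.*, vol. 68, 2004.

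[15] P. Auer, M. Herbster, and M. K. Warmuth, "Exponentially many local minima for single neurons," in *Adv. Neural Inf. Process. Syst.*, vol. 8, 1995.

[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Berlin, Germany: Springer, 1998.
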